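# Spurious degree correction in the minimum description length analysis of sparse block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to decide whether a network requires the degree-corrected stochastic block model is to fit the model with and without the correction and keep the shorter description. We show that this criterion, in the microcanonical form given by Peixoto, is inconsistent on networks generated by the uncorrected Poisson model.

1. Take any such model with a fixed number of groups, fixed positive affinities and bounded mean degree. If the best uncorrected fit leaves a fixed fraction of the $N$ nodes outside its largest group, then with high probability the corrected model wins by a margin proportional to $N$. This holds with the number of groups inferred, with flat or nested priors, and for every degree prior whose regret is bounded by a sublinear power of the amount of data.
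2. Take two equal assortative groups with fixed contrast $\lambda$ and diverging mean degree $d=O(\ln N)$, fitted with at most two groups. The criterion then has a sharp threshold at $d\lambda^2=\frac12\ln N$, below which it is wrong although almost every node is classified correctly.

In both settings the model evidence, summed over partitions with at most $N/\ln^9N$ groups, selects the correct model. So does a comparison at one partition sampled from the corresponding uncorrected posterior.

## I. Introduction

Fitting a stochastic block model (SBM) [1] requires a decision about the degrees. The ordinary model (NDC-SBM) makes them nearly Poisson inside each group, while the degree-corrected model (DC-SBM) [2] leaves them free. The two can divide the same network very differently.

Peixoto [3] gave a practical way to make this decision. He equipped the microcanonical DC-SBM with a hyperprior that learns the degree distribution of a sparse group of $n$ nodes at a cost of $O(\sqrt n)$ nats. He then compared the shortest description attained by each model. On most of the empirical networks in Ref. [3] the corrected model wins, by a margin that grows with size. That work also argues that maximizing over partitions is the conservative alternative to summing over them, and that the two should agree for a well-specified model with ample data.

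Earlier analyses of this decision largely set aside the effect of optimizing the partition. Yan et al. [4] showed that the likelihood ratio does not have its classical $\chi^2$ law in sparse networks, in a calculation that assumes both models concentrate on one partition. Yan [5] related the Bayesian and frequentist comparisons under a similar assumption. Mukherjee and Sen [6] studied tests for corrections that affect few nodes. Papamichalis and Ruane [7] proved that an integrated likelihood identifies the generating mechanism inside a large community. They also proved that maximization can discard structure which the evidence retains, which is an error on the conservative side.

Here we show that maximization also errs in the other direction, and that a more efficient degree prior cannot repair the error. An optimizer does not distribute ambiguous nodes as the generating process did. The groups it returns therefore have non-Poisson degree histograms, and a prior that can learn histograms is rewarded for describing them. The bias of hard assignments is classical in mixture models [8, 9]. Our contribution is to prove that it decides the comparison of block models, and to find the exact point at which it stops doing so for two-group fits.

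Section II fixes the models. Section III treats bounded degrees, with no restriction on the fitted number of groups. Section IV derives the threshold for two-group fits. Section V treats the evidence and returns to unrestricted fits, and Sec. VI discusses the scope of the results. Three estimates used in Sec. IV are proved in the appendices.

## II. The two models and their comparison

### A. Joint distributions

Let $A$ be an undirected multigraph with $N$ nodes, $E$ edges and degrees $k_i$, where $A_{ii}$ is twice the number of loops at $i$. Let $b$ be a partition into $B$ nonempty labelled groups. Group $r$ has $n_r$ nodes, of which $\eta^r_k$ have degree $k$. We write $e_{rs}$ for the number of edges between groups $r$ and $s$, doubled when $r=s$, and $e_r=\sum_se_{rs}$. The models $\mathcal H\in\{\mathrm{NDC},\mathrm{DC}\}$ of Ref. [3] are

$$
P_{\mathcal H}(A,b)=\frac{\prod_ik_i!\prod_{r<s}e_{rs}!\prod_re_{rr}!!}{\prod_re_r!\prod_{i<j}A_{ij}!\prod_iA_{ii}!!}\;P_{\mathcal H}(k|e,b)\,P(e)\,P(b),\tag{1}
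$$

with

$$
P(b)=\frac{\prod_rn_r!}{N!}\binom{N-1}{B-1}^{-1}\frac1N,\tag{2}
$$

$$
P_{\rm NDC}(k|e,b)=\prod_r\frac{e_r!}{n_r^{e_r}\prod_{i\in r}k_i!},\qquad
P_{\rm DC}(k|e,b)=\prod_r\frac{\prod_k\eta_k^r!}{n_r!\,q(e_r,n_r)}.\tag{3}
$$

Here $q(m,n)$ counts the partitions of the integer $m$ into at most $n$ parts. We call the second prior in Eq. (3) the hyperprior.

We use three properties of the edge-count prior $P(e)$:

- It depends only on the matrix $e$ and is invariant under relabelling of the groups.
- It sums to at most one for given $B$ and $E$.
- It is at least $(E+2)^{-C_B}$, where $C_B$ depends only on $B$.

The flat prior has these properties. So does the nested prior [3, 10], ended at its first one-group level, whether the upper levels are maximized or summed.

The two comparisons of Ref. [3] are

$$
\Lambda_1=\frac{\max_bP_{\rm NDC}(A,b)}{\max_bP_{\rm DC}(A,b)},\qquad
\Lambda_2=\frac{\sum_bP_{\rm NDC}(A,b)}{\sum_bP_{\rm DC}(A,b)}.\tag{4}
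$$

The first is the minimum description length (MDL) criterion and the second is the Bayes factor. Values below one favor degree correction.

### B. The regret of a degree prior

Let $H_r$ be the entropy of the empirical degree distribution of group $r$. For any degree prior used in the DC-SBM, define its regret

$$
R(b)=-\ln P_{\rm DC}(k|e,b)-\sum_rn_rH_r.\tag{5}
$$

We call the prior *universal* if $R(b)\le C\sum_r(n_r+e_r)^\alpha$ for some constants $C$ and $0<\alpha<1$.

We need two classical facts about integer partitions [11–13]:

$$
\ln q(m,n)\le\pi\sqrt{2m/3},\qquad
\ln q(m,n)\sim\pi\sqrt{2m/3}\ \text{ if }m\to\infty,\ n\ge\sqrt m\ln m.\tag{6}
$$

Since $n_r!/\prod_k\eta^r_k!\le\exp(n_rH_r)$, the hyperprior is universal, with

$$
R(b)\le\sum_r\pi\sqrt{2e_r/3}\le\pi\sqrt{4EB/3}.\tag{7}
$$

Unless we say otherwise, DC refers to the hyperprior.

### C. Planted networks

Our data come from the uncorrected Poisson SBM. A partition $b^*$ with a fixed number $B^*$ of groups is planted. The entries $A_{ij}$, $i<j$, are independent Poisson variables with means $c_{b_i^*b_j^*}/N$, and loops occur at half that rate. We call this law $Q(A)$. Expected degrees are always $O(\ln N)$, and "with high probability" (w.h.p.) refers to $N\to\infty$.

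Let $\bar Q(A,b)$ be the joint law obtained when the planted partition is first permuted uniformly over the nodes, and let $\bar Q(A)$ be its marginal. The ratios in Eq. (4) have the same distribution under $Q$ and $\bar Q$.

Conditioned on its edge counts, the Poisson model is exactly the microcanonical NDC-SBM. Hence, for $E\le N^2$,

$$
P_{\rm NDC}(A,b)\ge N^{-C}\bar Q(A,b).\tag{8}
$$

We also use the no-hypercompression inequality [14]. Suppose $W\ge0$ sums to at most one over the networks with each given $E$. Markov's inequality, applied to $W/Q$ on $\{E\le N^2\}$, gives

$$
W(A)\le N^3Q(A)\quad\text{w.h.p.}\tag{9}
$$

The same holds with $\bar Q$ in place of $Q$.

## III. Networks with bounded degree

### A. A bound valid for every network

The first result involves no randomness.

**Theorem 1.** *Let $A$ be any multigraph, and let $\hat b$ maximize $P_{\rm NDC}(A,b)$ among partitions with $B$ groups. Suppose that $w=N-B-\max_rn_r>0$. Then, for any degree prior in the DC-SBM,*

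$$
\ln\frac{P_{\rm NDC}(A,\hat b)}{P_{\rm DC}(A,\hat b)}\le R(\hat b)+B\ln\!\Big(3\sqrt{1+2E/B}\Big)-w\exp(-2E/w).\tag{10}
$$

*Proof.* Moving an isolated node does not change $e$. For fixed $e$ and $B$, the function $\ln P_{\rm NDC}$ equals a constant plus $\sum_rf_r(n_r)$, where $f_r(n)=\ln n!-e_r\ln n$. The second difference of $f_r$ at $n\ge2$ is

$$
\ln(1+1/n)-e_r\ln(1-1/n^2)>0.
$$

Suppose that two groups of size at least two each contain an isolated node. We may move such a node in either direction. The two resulting changes in $\ln P_{\rm NDC}$ add up to a sum of two second differences, so one of them is positive. This contradicts optimality.

Thus at most one group of size at least two contains isolated nodes. The groups with no isolated node consequently have total size $w'\ge w$.

Write $p_k(\mu)$ for the Poisson probabilities with mean $\mu$. The NDC degree prior of group $r$ is a conditioned Poisson law, so Stirling's formula gives

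$$
\frac{e_r!}{n_r^{e_r}\prod_{i\in r}k_i!}=\frac{\prod_{i\in r}p_{k_i}(e_r/n_r)}{p_{e_r}(e_r)}\le3\sqrt{1+e_r}\,\prod_{i\in r}p_{k_i}(e_r/n_r).\tag{11}
$$

By Gibbs' inequality the last product is at most $\exp(-n_rH_r)$. If the group has no isolated node, we apply that inequality to the Poisson law conditioned on $k\ge1$. This gives the additional factor

$$
[1-p_0(e_r/n_r)]^{n_r}\le\exp[-n_r\exp(-e_r/n_r)].
$$

By Jensen's inequality, the sum of $n_r\exp(-e_r/n_r)$ over these groups is at least $w'\exp(-2E/w')\ge w\exp(-2E/w)$. Multiplying over all groups, and using Eq. (5) and the concavity of the logarithm, proves Eq. (10). ∎

For a universal prior, $R\le CB^{1-\alpha}(N+2E)^\alpha$. So if $E=O(N)$ and $B=o(N)$, the first two terms of Eq. (10) are at most $o(N)$. The last term has order $N$ as soon as a fixed fraction of the nodes lies outside the largest group. For all such fits the outcome of the comparison is the same, whatever the degrees of the network.

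### B. Data generated without degree correction

**Theorem 2.** *Let the affinities $c_{rs}>0$ be fixed, and let the planted groups occupy fractions converging to $\nu_r>0$. Use any universal degree prior, and maximize over all partitions in Eq. (4).*

*(a) For every $\delta>0$ there is $c>0$ such that w.h.p. either every optimal NDC partition has a group with more than $(1-\delta)N$ nodes, or $\ln\Lambda_1\le-cN$.*

*(b) Put $d=\sum_{rs}\nu_r\nu_sc_{rs}$ and $H(\nu)=-\sum_r\nu_r\ln\nu_r$. If*

$$
J:=\frac12\sum_{rs}\nu_r\nu_sc_{rs}\ln\frac{c_{rs}}d>H(\nu),\tag{12}
$$

*then there is $c>0$ such that $\ln\Lambda_1\le-cN$ w.h.p.*

Condition (12) says that the planted partition compresses the network better than a single group does. For symmetric models it is the first-moment bound of Banks et al. [15]; see also Ref. [7].

*Proof.* (a) Let $\hat b$ be an optimal NDC partition, with $B$ groups. Its $B!$ relabellings have equal probability. Equations (8) and (9) give, w.h.p.,

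$$
B!\,N^{-C}(B^*)^{-N}Q(A)\le B!\,P_{\rm NDC}(A,\hat b)\le\sum_bP_{\rm NDC}(A,b)\le N^3Q(A).
$$

Hence $B=O(N/\ln N)$. Moreover $E=O(N)$ w.h.p., and $\ln\Lambda_1$ is at most the left side of Eq. (10). Theorem 1 now gives the claim.

(b) Let $Q_0$ be the Poisson model with all affinities equal to $d$. By the law of large numbers, $\ln(Q/Q_0)=NJ+o(N)$ w.h.p. Equation (8) then gives

$$
P_{\rm NDC}(A,b^*)\ge Q_0(A)\exp\{N[J-H(\nu)-o(1)]\}.\tag{13}
$$

We show that, for small $\delta$, no partition with a group $S$ of size at least $(1-\delta)N$ does as well.

There are at most $(\mathrm e/\delta)^{\delta N}\le\exp(\sqrt\delta N/2)$ such sets $S$. For each, the number of edges not inside $S$ is Poisson with mean $O(\delta N)$. It exceeds $\sqrt\delta N$ with probability at most $\exp(-\sqrt\delta N)$. Let $\mathcal G_S$ be the event that this number is at most $\sqrt\delta N$ and that $E\le dN$. Then w.h.p. all the events $\mathcal G_S$ hold.

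Let $Y_S$ be the sum of $P_{\rm NDC}(A,b)/Q_0(A)$ over partitions having $S$ as a group. It depends only on the number of edges inside $S$ and on the positions of the other edges.

On $\mathcal G_S$, the likelihood ratio of these data under $Q$ and $Q_0$ is at most $\exp(C\sqrt\delta N)$, with $C$ independent of $\delta$. Indeed, each edge inside $S$ contributes the ratio of the two expected counts, which is $1+O(\delta)$. Each other edge contributes a bounded factor, and the expected total numbers of edges differ by $o(N)$. Since $P_{\rm NDC}$ has mass at most one for each $E$,

$$
\mathbb E_Q[Y_S\mathbf 1_{\mathcal G_S}]\le(dN+1)\exp(C\sqrt\delta N).
$$

Summing over $S$ and applying Markov's inequality gives $\max_SY_S\le\exp[(C+1)\sqrt\delta N]$ w.h.p. For small $\delta$, comparison with Eq. (13) excludes the first alternative in (a). ∎

## IV. How large must the degree be?

The argument above uses isolated nodes, and one might expect the problem to disappear with them. It does not. The same reward is available from any node whose neighbors are evenly divided between two groups.

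Let $N$ be even, and plant signs $\sigma_i^*=\pm1$ with $\sum_i\sigma^*_i=0$. Take the affinities $d(1+\lambda\sigma_i^*\sigma_j^*)$, with $0<\lambda<1$ fixed, and put $\rho=\sqrt{1-\lambda^2}$. The mean degree is $d$. The signal-to-noise ratio is $d\lambda^2$, and the groups become detectable when it exceeds one [16]. Let $\Lambda_1^{(2)}$ be the ratio $\Lambda_1$ with both maxima restricted to $B\le2$.

**Theorem 3.** *In this model, let $d\to\infty$ with $d=O(\ln N)$.*

*(a) If $d\lambda^2/\ln N\to\kappa>0$, then w.h.p.*

$$
\ln\Lambda_1^{(2)}=(1+o(1))\,2\pi\sqrt{\frac{dN}3}-(1+o(1))\,G,\qquad G=\frac{N\mathrm e^{-d\lambda^2}}{2\pi d(1-\lambda^2)}.\tag{14}
$$

*(b) In probability, $\Lambda_1^{(2)}\to0$ if $\limsup d\lambda^2/\ln N<\frac12$, and $\Lambda_1^{(2)}\to\infty$ if $\liminf d\lambda^2/\ln N>\frac12$.*

*(c) Replace the hyperprior by any degree prior with $R\le N^{\alpha+o(1)}$, $\alpha\ge0$, on two-group partitions of networks whose degrees are at most $\ln^2N$. If $d\lambda^2/\ln N\to\kappa\in(0,1-\alpha)$, then $\ln\Lambda_1^{(2)}\le-(1-o(1))G$ w.h.p.*

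Equating the two terms of Eq. (14) locates the transition at

$$
d\lambda^2=\frac12\ln N-\frac32\ln d+\ln\frac{\sqrt3}{4\pi^2(1-\lambda^2)}+o(1).\tag{15}
$$

When $\lambda^2<\kappa<\frac12$, the network has no isolated nodes w.h.p., and the wrong model is still selected.

Part (c) limits what a better degree prior can achieve. Consider an equal mixture of the hyperprior and a prior that is uniform over histograms supported on $[0,\ln^2N]$. It has $R=O(\ln^3N)$ on these networks, so it compresses them better than the hyperprior. It also selects the wrong model for every $0<\kappa<1$, twice the previous range.

### A. Description lengths of two-group partitions

Standard Poisson estimates give the following facts w.h.p. We have $E\sim dN/2$, and all degrees are at most $K=C\ln N$. At the planted partition, $e_{+-}\sim(1-\lambda)E/2$ and $|e_\pm-dN/2|\le\sqrt{dN\ln N}$. We take $C$ large enough that also $N\sum_{k>K}p_k(d)\le1$.

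Write a partition with $B\le2$ as a vector of signs $\sigma$. Let $N_k$ be the number of nodes of degree $k$, let $m_k$ be the sum of their signs, and let $m=\sum_km_k$. Define

$$
\Phi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x).
$$

This function is even and convex. It satisfies $\Phi(x)\le x^2\ln2$ and $\Phi'=\operatorname{artanh}$, and $\Phi(x)\sim x^2/2$ near zero.

Applying Stirling's formula to Eqs. (1)–(3), and using Eq. (5), we get uniformly in $\sigma$

$$
\ln P_{\rm NDC}(A,\sigma)=C_A+\mathcal I(\sigma)+\mathcal J(\sigma)+O(\ln N),\tag{16}
$$

$$
\ln P_{\rm DC}(A,\sigma)=C_A+\mathcal I(\sigma)+\mathcal D(\sigma)+\Delta-R(\sigma)+O(\ln N).\tag{17}
$$

Here $C_A$ depends only on $A$, and

$$
\mathcal I=\frac12\sum_{rs}e_{rs}\ln\frac{2Ee_{rs}}{e_re_s},\qquad
\mathcal J=N\Phi\Big(\frac mN\Big)+\sum_re_r\ln\frac{e_r/2E}{n_r/N},
$$

$$
\mathcal D=\sum_kN_k\Phi\Big(\frac{m_k}{N_k}\Big),\qquad
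\Delta=\sum_kN_k\ln\frac{N_k}{Np_k(2E/N)}.
$$

All four quantities are nonnegative. Equation (17) holds for any degree prior. For the hyperprior,

$$
R(\sigma)=\sum_r\ln q(e_r,n_r)+O(\ln^2N).\tag{18}
$$

The term $\Delta$ measures how far the degree histogram of the whole network is from Poisson, and it is negligible. Given the planted values of $e_\pm$, the degrees are independent Poisson$(d)$ variables conditioned on their two group sums. In the range of $e_\pm$ stated above, each sum takes its value with probability at least $N^{-3}$.

Since $2E/N$ is the maximum likelihood mean, the probability that $e_\pm$ lie in that range and a given histogram occurs is at most $N^6\exp(-\Delta)$. There are at most $(N+1)^{K+1}$ histograms with degrees at most $K$. Hence $\Delta=O(\ln^2N)$ w.h.p.

### B. The optimal partitions

We first show that only partitions near the planted one matter.

**Lemma 1.** *If $d\to\infty$ and $d=O(\ln N)$, then w.h.p. every maximizer of $P_{\rm NDC}$ or $P_{\rm DC}$ with $B\le2$ differs from $\sigma^*$ or $-\sigma^*$ in $o(N)$ nodes.*

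For the next two lemmas, assume $d\lambda^2/\ln N\to\kappa>0$. Fix any $0<\epsilon<1/6$ small enough that $\mathrm e^{-d(1-\rho)^2}$ and $\mathrm e^{-d\rho^2}$ are eventually at most $N^{-2\epsilon}$. Our error scale is

$$
\mathcal E=N^{-\epsilon}G+N^{\epsilon}.
$$

Define the planted field at node $i$, and the total violation of these fields by $\sigma$:

$$
h_i=\sum_{j\ne i}A_{ij}\sigma_j^*,\qquad V(\sigma)=\sum_{i:\,\sigma_ih_i<0}|h_i|.
$$

Nodes with $h_i=0$ are *ties*. Their signs do not affect $V$. Let $F=\{i:\sigma_i\neq\sigma_i^*\}$.

**Lemma 2.** *There are $\delta>0$ and a quantity $\mathcal I_0$, independent of $\sigma$, such that w.h.p. the following hold for all $\sigma$:*

1. *If $|F|\le\delta N$, then $\mathcal I+\mathcal J\le\mathcal I_0-\lambda V/4+O(\mathcal E)$.*
2. *If $V=0$, then $\mathcal I\ge\mathcal I_0-O(\mathcal E)$.*
3. *$|F|\le N^{1+\epsilon}\mathrm e^{-d(1-\rho)}+V\le N^{1-\epsilon}+V$.*

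The uncorrected model is thus almost indifferent to the way ties are broken. The corrected model gains by sending all ties of the same degree to the same group.

**Lemma 3.** *For each fixed $\theta>0$, w.h.p. there is a quantity $\mathcal D_0=(1+o(1))G+O(\mathcal E)$ such that $\mathcal D\le\mathcal D_0+\theta V+O(\mathcal E)$ for all $\sigma$. Moreover, some $\sigma^0$ has $V=0$ and $\mathcal D\ge\mathcal D_0$.*

The lemmas are proved in Appendices A, B and C.

### C. Proof of Theorem 3

(a) By Lemmas 1 and 2 and Eq. (16),

$$
\max_\sigma\ln P_{\rm NDC}(A,\sigma)=C_A+\mathcal I_0+O(\mathcal E),\tag{19}
$$

and every maximizer has $V=O(\mathcal E)$, after a global change of sign if necessary.

Both $\sigma^0$ and the DC maximizer are within $o(N)$ nodes of the planted partition. For both we therefore have $n_r\sim N/2$ and $e_r\sim dN/2$. Equations (6) and (18) give $R\sim2\pi\sqrt{dN/3}$.

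We bound Eq. (17) from above at the maximizer, using Lemmas 2 and 3 with $\theta=\lambda/4$, and from below at $\sigma^0$. This gives

$$
\max_\sigma\ln P_{\rm DC}(A,\sigma)=C_A+\mathcal I_0+\mathcal D_0-(1+o(1))\,2\pi\sqrt{dN/3}+O(\mathcal E).
$$

Subtracting this from Eq. (19) proves (a), since $\mathcal E=o(G)+o(\sqrt N)$.

(b) Pass to a subsequence on which $d\lambda^2/\ln N$ converges to some $\kappa$. If $\kappa>0$, the claim follows from (a), since $G=N^{1-\kappa+o(1)}$. If $\kappa=0$, Lemma 1 lets us apply Theorem 1 with $B=2$ and $w\sim N/2$. The last term of Eq. (10) is then $N^{1-o(1)}$, and the others are at most $N^{1/2+o(1)}$.

(c) Equation (19) does not involve the DC degree prior. Evaluating Eq. (17) at $\sigma^0$ gives

$$
\ln\Lambda_1^{(2)}\le R(\sigma^0)-(1-o(1))G+O(\mathcal E).
$$

Taking $\epsilon<1-\kappa$ proves the claim. ∎

## V. Summing instead of maximizing

The failure comes from the maximization. With the same priors, the Bayes factor gives the right answer. So does a comparison at one sampled partition, in the spirit of Johnson's use of single posterior draws for model checking [17].

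**Theorem 4.** *Consider any planted model of Sec. II C whose expected degrees lie between a positive constant and $O(\ln N)$. Restrict both fitted models to $B\le B_{\max}=\lfloor N/\ln^9N\rfloor$. Then w.h.p. $\ln\Lambda_2\ge\sqrt E$. If $b$ is drawn from the NDC posterior, then w.h.p. also*

$$
\ln\frac{P_{\rm NDC}(A,b)}{P_{\rm DC}(A,b)}\ge\sqrt E.
$$

*Proof.* We work under $\bar Q$. For a suitable $c>0$, the event $\mathcal K$ that $E\ge cN$ and all degrees are at most $\ln^2N$ holds w.h.p.

Fix $b$ and $e$ with $B\le B_{\max}$ and $E\ge cN$. Call a group *heavy* if $e_r\ge\ln^8N$. The other groups carry at most $N/\ln N$ half-edges, so the heavy groups carry at least $E$.

A heavy group can have all its degrees at most $\ln^2N$ only if $n_r\ge e_r/\ln^2N\ge\sqrt{e_r}\ln^2N$. In that case Eq. (6) applies, and the hyperprior gives this event probability at most

$$
\frac{(N+1)^{1+\ln^2N}}{q(e_r,n_r)}\le\exp(-2\sqrt{e_r}),
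$$

because $\pi\sqrt{2/3}>2$ and $\sqrt{e_r}\ge\ln^4N$. Multiplying over heavy groups gives $P_{\rm DC}(\mathcal K|e,b)\le\exp(-2\sqrt E)$.

We may therefore apply Eq. (9) to $W=\mathrm e^{2\sqrt E}\,\mathbf 1_{\mathcal K}\sum_bP_{\rm DC}(A,b)$, which gives

$$
\sum_{b:\,B\le B_{\max}}P_{\rm DC}(A,b)\le N^3\mathrm e^{-2\sqrt E}\,\bar Q(A)\quad\text{w.h.p.}\tag{20}
$$

Together with Eq. (8), this yields $\ln\Lambda_2\ge2\sqrt E-O(\ln N)$.

Under the NDC posterior, $P_{\rm DC}(A,b)/P_{\rm NDC}(A,b)$ has mean $1/\Lambda_2$. Markov's inequality gives the second claim. ∎

The same estimate bounds the region in which the unrestricted MDL criterion can fail.

**Corollary 5.** *In the setting of Theorem 3, allow any number of fitted groups.*

*(a) If $\limsup d\lambda^2/\ln N<\frac12$, then w.h.p. the shortest description among both models is not an uncorrected fit with two groups.*

*(b) If $\liminf d\lambda^2/\ln N>\frac12(1+\rho)$, then w.h.p. $\ln\Lambda_1\ge\sqrt E$.*

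*Proof.* Part (a) follows from Theorem 3(b).

For (b), we again work under $\bar Q$. A partition with $B>B_{\max}$ has more than $B_{\max}!$ relabellings, so Eq. (9) gives $P_{\rm DC}(A,b)\le N^3\bar Q(A)/B_{\max}!$. Combining this with Eq. (20), we have w.h.p.

$$
\max_bP_{\rm DC}(A,b)\le N^3\mathrm e^{-2\sqrt E}\,\bar Q(A).\tag{21}
$$

Pass to a subsequence on which $d/\ln N$ converges. Since $\lambda^2=(1-\rho)(1+\rho)$, we can choose $\epsilon$ so that $d(1-\rho)\ge(\frac12+3\epsilon)\ln N$. Then $\mathcal E=O(N^{1/2-2\epsilon})$. By Lemma 2 and the statement following Eq. (19), the two-group NDC fit is w.h.p. within $\ell=N^{1/2-\epsilon}$ nodes of $\pm\sigma^*$.

Thus $\sigma^*$ lies w.h.p. in a list, determined by $A$, of at most $L=2(N+1)^\ell$ sign vectors. The probability that it lies in this list and has $\bar Q(\sigma^*|A)\le1/(NL)$ is at most $1/N$. By Eq. (8), w.h.p.

$$
P_{\rm NDC}(A,\sigma^*)\ge\mathrm e^{-o(\sqrt N)}\,\bar Q(A).
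$$

Comparison with Eq. (21) finishes the proof. ∎

The two boundaries in Corollary 5 differ by the factor $1+\rho<2$, which tends to one as $\lambda\to1$.

## VI. Discussion

A description length that favors degree correction, even by a margin proportional to $N$, does not by itself show that the uncorrected model is inadequate. Under condition (12), the uncorrected model produces exactly this outcome. On the same networks the Bayes factor of Theorem 4 diverges in the opposite direction. Disagreement between maximizing and summing therefore need not signal misspecification.

The results also show how little can be gained by refining the degree prior. At bounded degree, Theorem 2 applies to every universal prior. At logarithmic degree, a prior with regret $N^\alpha$ fails in two-group fits up to $d\lambda^2=(1-\alpha)\ln N$. Sampling the partition avoids the error, and the one-sample comparison in Theorem 4 needs no estimate of the posterior entropy. We have not studied its power when degree correction is really present.

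Our statements concern exact optima and exact posterior samples for Poisson multigraphs, and they are asymptotic. The relevant sizes can be large: used only as a rough guide, Eq. (15) puts the crossover for $d=5$ and $\lambda=0.8$ at several million nodes. We do not claim that the empirical preferences reported in Ref. [3] are wrong, since real networks often have broad degree distributions. Finally, the sharp constant in Theorem 3 is proved for fits with at most two groups. For unrestricted fits, the behavior between the two boundaries of Corollary 5 remains open.

## References

1. P. W. Holland, K. B. Laskey and S. Leinhardt, Social Networks **5**, 109 (1983).
2. B. Karrer and M. E. J. Newman, Phys. Rev. E **83**, 016107 (2011).
3. T. P. Peixoto, *Nonparametric Bayesian inference of the microcanonical stochastic block model*, Phys. Rev. E **95**, 012317 (2017), arXiv:1610.02703.
4. X. Yan et al., *Model selection for degree-corrected block models*, J. Stat. Mech. P05007 (2014), arXiv:1207.3994.
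5. X. Yan, *Bayesian model selection of stochastic block models*, arXiv:1605.07057.
6. R. Mukherjee and S. Sen, *Testing degree corrections in stochastic block models*, arXiv:1705.07527.
7. M. Papamichalis and R. Ruane, *Evidence thresholds of collapsed structured block models*, arXiv:2601.02828.
8. F. H. C. Marriott, Biometrics **31**, 767 (1975).
9. P. Bryant and J. A. Williamson, Biometrika **65**, 273 (1978).
10. T. P. Peixoto, Phys. Rev. X **4**, 011047 (2014).
11. G. H. Hardy and S. Ramanujan, Proc. London Math. Soc. (2) **17**, 75 (1918).
12. P. Erdős and J. Lehner, Duke Math. J. **8**, 335 (1941).
13. T. M. Apostol, *Introduction to Analytic Number Theory* (Springer, 1976), Chap. 14.
14. P. D. Grünwald, *The Minimum Description Length Principle* (MIT Press, 2007), Chap. 3.
15. J. Banks, C. Moore, J. Neeman and P. Netrapalli, *Information-theoretic thresholds for community detection in sparse networks*, Proc. COLT (2016).
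16. A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).
17. V. E. Johnson, Bayesian Analysis **2**, 719 (2007).
18. P. J. Bickel and A. Chen, Proc. Natl. Acad. Sci. USA **106**, 21068 (2009).
19. Y. Zhao, E. Levina and J. Zhu, Ann. Statist. **40**, 2266 (2012).
20. E. Mossel, J. Neeman and A. Sly, *Consistency thresholds for the planted bisection model*, Electron. J. Probab. **21** (2016).
21. E. Abbe, A. S. Bandeira and G. Hall, IEEE Trans. Inf. Theory **62**, 471 (2016).

## Appendix A: Localization of the optimal partitions

We prove Lemma 1 by the usual consistency argument for likelihood modularities [18, 19].

Let $\psi(x,y)=x\ln(x/y)-x+y$. A Poisson variable $Y$ satisfies $\Pr[\psi(Y,\mathbb EY)\ge N]\le2\mathrm e^{-N}$. By a union bound, w.h.p. the three counts $Y=e_{++}/2$, $e_{--}/2$ and $e_{+-}$ satisfy $\psi(Y,\mathbb EY)\le N$ for all $2^N$ sign vectors.

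The function $\psi$ is homogeneous and subadditive, and $\mathbb Ee_r=dn_r$. Therefore

$$
\sum_re_r\ln\frac{e_r/2E}{n_r/N}=\sum_r\psi(e_r,dn_r)-\psi(2E,dN)\le6N.
$$

Hence $\mathcal J=O(N)$. Also $\mathcal D\le N\ln2$, and $R=o(N)$ by Eqs. (6) and (18). Since $N=o(E)$, any maximizer of Eq. (16) or (17) has

$$
\mathcal I(\sigma)/E\ge\mathcal I(\sigma^*)/E-o(1)=\Phi(\lambda)-o(1).\tag{A1}
$$

The quantity $\mathcal I/E$ is the mutual information of the joint law $e_{rs}/2E$. Since $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$, this law is uniformly within $o(1)$ of $\mathbb Ee_{rs}/(dN)$. The latter is the law of $(\sigma_i,\sigma_j)$ when the ordered pair $(i,j)$ is drawn with probability $(1+\lambda\sigma_i^*\sigma_j^*)/N^2$.

In that experiment, $j$ is independent of $i$ given $\sigma_j^*$. Data processing and the inequality $\Phi(\lambda x)\le|x|\Phi(\lambda)$, valid for $|x|\le1$, give

$$
I(\sigma_i;\sigma_j)\le I(\sigma_i;\sigma_j^*)=\mathbb E\,\Phi\big(\lambda\,\mathbb E[\sigma_i^*|\sigma_i]\big)\le\Phi(\lambda)\,\frac{|\sigma\cdot\sigma^*|}N.
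$$

The last step uses $\sum_i\sigma_i^*=0$. Mutual information is uniformly continuous on $2\times2$ laws, so Eq. (A1) forces $|\sigma\cdot\sigma^*|/N\to1$. ∎

## Appendix B: The edge term near the planted partition

We prove Lemma 2. As in work on exact recovery [20, 21], we separate the few nodes with a weak majority from the rest.

Let $g_i=\sigma_i^*h_i$ and $z=\sqrt{(1-\lambda)/(1+\lambda)}<1$. Fix $\gamma>0$ so small that $z^{-2\gamma d}\le N^{\epsilon/2}$, and set

$$
U=\{i:g_i\le\gamma d\},\qquad\tau=z^{-\gamma d}\mathrm e^{-d(1-\rho)}.
$$

Write $e(S)$ for the number of non-loop edges inside a set $S$.

**Weak nodes are rarely close to each other.** The Poisson generating function gives $\mathbb Ez^{g_i}\sim\mathrm e^{-d(1-\rho)}$. For $i\ne l$ it gives $\mathbb Ez^{g_i+g_l}\sim\mathrm e^{-2d(1-\rho)}$, because the two fields share only $A_{il}$, whose mean is $O(d/N)$. Thus

$$
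\Pr(i\in U)=O(\tau),\qquad\Pr(g_i+g_l\le2\gamma d+2)=O(\tau^2).
$$

Let $u_j$ be the number of non-loop edges from $j$ to $U$, and put

$$
Z=e(U)+\sum_j\max(u_j-1,0).
$$

The sum over $j$ is at most the number of two-edge paths with distinct endpoints in $U$, plus twice the number of pairs of parallel edges.

We count these in expectation with the Poisson identity $\mathbb E[Yf(Y)]=\mathbb EY\,\mathbb Ef(Y+1)$. Inserting an edge or a two-edge path between $i$ and $l$ changes $g_i+g_l$ by at most two. Hence $\mathbb EZ=O(Nd^2\tau^2+d^2)$.

Since $2(1-\rho)=\lambda^2+(1-\rho)^2$, we have $N\tau^2=O(dN^{-3\epsilon/2}G)$. Markov's inequality now gives, w.h.p.,

$$
|U|\le N\tau\ln N\le N^{1+\epsilon}\mathrm e^{-d(1-\rho)}\le N^{1-\epsilon},\qquad Z+\frac{d|U|^2}N=O(\mathcal E).\tag{B1}
$$

**Small sets are sparse.** For $|S|=t$, the variable $e(S)$ is Poisson with mean at most $dt^2/N$. The probability that some set of size $t\le\delta N$ has $e(S)>\gamma dt/8$ is at most

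$$
\sum_{1\le t\le\delta N}\Big(\frac{\mathrm eN}t\Big)^t\Big(\frac{8\mathrm et}{\gamma N}\Big)^{\gamma dt/8}.
$$

This tends to zero if $\delta\le(\gamma/8\mathrm e)^2$ and $\delta\le1/4$. We assume from now on that no such set exists.

**The cut is determined by the fields.** Let $X(\sigma)=E-2e_{+-}$ be the sum of $\sigma_i\sigma_j$ over edges, and let $X_0=X(\sigma^*)+2\sum_i\max(-g_i,0)$. Flipping the nodes of $F$ gives exactly

$$
X(\sigma)=X_0-2V+4\sum_{i<j,\ i,j\in F}A_{ij}\sigma_i^*\sigma_j^*.
$$

Each node of $F'=F\setminus U$ contributes more than $\gamma d$ to $V$, so $\gamma d|F'|\le V$. With Eq. (B1), this proves statement 3 of the lemma.

For $|F|\le\delta N$ and large $N$,

$$
e(F)\le e(F')+|F'|+Z\le\gamma d|F'|/4+Z\le V/4+Z.
$$

It follows that

$$
X\le X_0-V+4Z,\qquad\text{and}\qquad X\ge X_0-4Z\ \text{ if }V=0.\tag{B2}
$$

**From the cut to the description length.** With $y=e_+-e_-$, direct substitution gives

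$$
\mathcal I=E\,\Phi\Big(\frac XE\Big)+\frac{E+X}2\,\Phi\Big(\frac y{E+X}\Big)-2E\,\Phi\Big(\frac y{2E}\Big).
$$

We have $X(\sigma^*)/E\to\lambda$, together with $|X-X(\sigma^*)|\le2K|F|$ and $|X_0-X(\sigma^*)|\le2K|U|$, where $K=O(d)$. For small $\delta$, both $X/E$ and $X_0/E$ therefore lie in $[\lambda/2,(1+\lambda)/2]$. On this interval $\Phi'$ is bounded and at least $\lambda/2$.

Also $|m|\le2|F|$ and $|y|\le2\sqrt{dN\ln N}+2K|F|$. Bounding the relative entropy in $\mathcal J$ by the $\chi^2$ distance gives

$$
|\mathcal I-E\Phi(X/E)|+\mathcal J\le C\Big(\frac{dm^2}N+\frac{y^2}{dN}\Big)\le C'\Big(\frac{d|F|^2}N+\ln N\Big),
$$

with $C'$ independent of $\delta$. Finally,

$$
\frac{d|F|^2}N\le\frac{2d|U|^2}N+2\delta d|F'|\le O(\mathcal E)+\frac{2\delta}\gamma V.
$$

Choose $\delta$ so that also $2C'\delta/\gamma\le\lambda/4$, and put $\mathcal I_0=E\Phi(X_0/E)$. Statements 1 and 2 now follow from Eqs. (B1) and (B2) by the mean value theorem. ∎

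## Appendix C: The reward for breaking ties by degree

We prove Lemma 3. Among the nodes of degree $k$, let $T_k$ count the ties, let $S_k$ count those with $|h_i|\le\lambda k/2$, and let $M_k$ be the sum of $\operatorname{sgn}h_i$.

**Concentration.** The pair $(k_i,g_i)$ is within total variation distance $O(d/N)$ of $(Y_++Y_-,\,Y_+-Y_-)$, where $Y_\pm$ are independent Poisson variables with means $d(1\pm\lambda)/2$. Given $Y_++Y_-=k$, the difference is a sum of $k$ independent signs with mean $\lambda$. It vanishes with probability

$$
t_k=\binom k{k/2}2^{-k}\rho^k\quad(k\text{ even}),\qquad t_k=0\quad(k\text{ odd}).
$$

By Hoeffding's inequality it is at most $\lambda k/2$ with probability at most $\mathrm e^{-\lambda^2k/8}$. The symmetry between the two groups gives $\mathbb EM_k=0$.

If each $f_i$ depends only on row $i$ of $A$, then $\operatorname{Var}\sum_if_i\le2\sum_i\operatorname{Var}f_i$. This holds because, in the Hoeffding decomposition, each nonempty set of independent entries contributes to at most two of the $f_i$.

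Put $\bar N_k=Np_k(d)$ and $\xi_k=\sqrt{\bar N_k+d}\,\ln N$. Chebyshev's inequality and a union bound over the $O(\ln N)$ degrees $k\le K$ give, w.h.p.,

$$
\begin{aligned}
N_k&=\bar N_k+O(\xi_k),&\qquad T_k&=\bar N_kt_k+O(\xi_k),\\
M_k&=O(\xi_k),&S_k&\le\bar N_k\mathrm e^{-\lambda^2k/8}+O(\xi_k).
\end{aligned}\tag{C1}
$$

Call $k$ *regular* if $\sqrt d\le k\le K$ and $\bar N_k\ge\ln^3N$. Over all other $k$, both $\sum N_k$ and $\sum\bar N_k$ are at most $N^{o(1)}(N\mathrm e^{-d}+1)$. This is $O(\mathcal E)$, because $\mathrm e^{-d}=\mathrm e^{-d\lambda^2}\mathrm e^{-d\rho^2}$. These degrees therefore contribute $O(\mathcal E)$ to $\mathcal D$.

**The value of the reward.** Let $a_k=T_k+|M_k|$ and

$$
\mathcal D_0=\sum_{k\text{ regular}}N_k\Phi(a_k/N_k).
$$

By Eq. (C1), uniformly over regular $k$, we have $N_k\sim\bar N_k$, $a_k=o(N_k)$ and $S_k=o(N_k)$. The sum of $\xi_k^2/\bar N_k$ over regular $k$ is $O(\ln^3N)$. Using $\Phi(x)\sim x^2/2$, and the Cauchy–Schwarz inequality for the cross terms, we get

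$$
\mathcal D_0=(1+o(1))\,\frac12\sum_{k\ge0}\bar N_kt_k^2+O(\mathcal E).
$$

Now $p_k(d)\rho^{2k}=\mathrm e^{-d\lambda^2}p_k(d\rho^2)$. The factor $[\binom k{k/2}2^{-k}]^2$ is at most one and is asymptotic to $2/(\pi k)$. A Poisson$(d\rho^2)$ variable is even with probability tending to $1/2$, and it deviates from its mean by a fixed fraction with probability exponentially small in $d$. Hence

$$
\frac12\sum_k\bar N_kt_k^2\sim\frac{N\mathrm e^{-d\lambda^2}}2\cdot\frac12\cdot\frac2{\pi d\rho^2}=G.
$$

**Attainment.** Let $\sigma^0_i=\operatorname{sgn}h_i$ whenever $h_i\neq0$. Give every tie of degree $k$ the sign of $M_k$, taking $+1$ if $M_k=0$. Then $V(\sigma^0)=0$ and $|m_k|=a_k$, so $\mathcal D(\sigma^0)\ge\mathcal D_0$.

**Upper bound.** Take any $\sigma$ and a regular $k$. Let $v_k$ count the nodes of degree $k$ with $\sigma_ih_i<0$, and let $V_k\ge v_k$ be their contribution to $V$. Then $|m_k|\le a_k+2v_k$. Fix $\beta\in(0,1/3)$ with $2\Phi'(3\beta)\le\theta$.

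If $v_k\le\beta N_k$, convexity gives, for large $N$,

$$
N_k\Phi(m_k/N_k)\le N_k\Phi(a_k/N_k)+\theta V_k.\tag{C2}
$$

If $v_k>\beta N_k$, then since $S_k=o(N_k)$, at least $\beta N_k/2$ of these nodes have $|h_i|>\lambda\sqrt d/2$. For large $N$ this gives $\theta V_k\ge N_k\ln2$, so Eq. (C2) holds again.

Summing Eq. (C2) over regular $k$ and adding the $O(\mathcal E)$ contribution of the other degrees completes the proof. ∎
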